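# Sharp limits to the convergence of a modified conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu's modified Liu–Storey method has a weight $\lambda\in(0,1)$ and is known to give $\liminf\|g_k\|=0$ under standard assumptions. We show that neither the iterates nor the gradients need converge, even for coercive polynomials in three variables. For each such $\lambda$ we give an explicit polynomial on which, from a suitable starting point and with exact line searches, the iterates accumulate at every point of a circle. For the damped extension of the method to $1<\lambda<2$, this happens from an open set of starting points. For strong Wolfe constants $0<\delta<\sigma<\frac12$ with $\delta\le\frac14$, the threshold is $\lambda=2+2\sigma$. Above it, the iterates converge for every real analytic function with a bounded initial level set. For $2\sigma<\lambda<2+2\sigma$, some coercive polynomial admits a run with $\limsup\|g_k\|=1$.

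**MSC:** 90C26; 90C30; 65K05

**Keywords:** conjugate gradient method; exact line search; strong Wolfe line search; Łojasiewicz inequality; counterexample

## 1 Introduction

Global convergence theorems for nonlinear conjugate gradient methods usually say that a subsequence of the gradients tends to zero. It is natural to expect more when the objective function is a polynomial. This paper tests that expectation on a method of Wu [1].

For the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
write $g=\nabla f$ and $g_k=g(x_k)$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$
Wu's parameter $\beta_k$ contains a weight $\lambda\in(0,1)$. For a strong Wolfe search with curvature constant $\sigma<\lambda/2$, she proved sufficient descent. Using the technique of Gilbert and Nocedal [2], she then obtained $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz near it.

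For smooth functions, even a gradient trajectory can spiral towards a circle. For real analytic functions the Łojasiewicz inequality [3] excludes this. Absil, Mahony and Andrews [4] extended that conclusion to Wolfe line search methods whose directions stay uniformly away from orthogonality to the gradient. Sufficient descent does not imply this angle condition, so their theorem does not cover Wu's method.

On the negative side, Powell [5] showed that the Polak–Ribière–Polyak method can cycle on a $C^2$ function. Dai [6] made BFGS fail on a polynomial that is unbounded below. Mascarenhas [7] obtained failure of BFGS with bounded level sets and finite smoothness, and pointed out the difficulty of doing so with analytic functions. Recently, Diao [8] gave $C^\infty$ examples with unbounded level sets for a class containing the Hestenes–Stiefel method, and Liu *et al.* [9] made the DFP iterates accumulate on a circle for a $C^2$ function. In all these examples the method is not globally convergent. Ours concern a globally convergent method with sufficient descent, and combine a polynomial objective with bounded level sets.

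Section 2 states the method for all $\lambda>2\sigma$. Section 3 proves convergence of the iterates on analytic functions with a bounded level set when $\lambda>2+2\sigma$. Section 4 describes a zigzag motion that carries the iterates around a circle of stationary points. In Section 5 it gives nonconvergence under exact line searches for $\lambda\in(0,2)\setminus\{1\}$. In Section 6 it gives nonstationary accumulation points under suitable strong Wolfe steps for all $\lambda\in(2\sigma,2+2\sigma)$, if the Armijo constant is at most $\frac14$.

## 2 The algorithm

Wei, Yao and Liu [10] modified the Polak–Ribière–Polyak numerator by rescaling the previous gradient. Yao, Wei and Huang [11] combined the new numerator with the Liu–Storey denominator. We consider
$$\beta_{k+1}=\frac{g_{k+1}^T\Big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\Big)}{-\lambda g_k^Td_k+(1-\lambda)^+(g_{k+1}^Td_k)^+},\tag{2.1}$$
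where $t^+=\max\{t,0\}$. For $\lambda<1$ this is Wu's formula. For $\lambda\ge1$ it is the formula of [11] divided by $\lambda$.

**Algorithm 2.1**

Step 0: Choose $x_1$, $0<\delta<\frac12$, $0\le\sigma<\frac12$ and $\lambda>2\sigma$. Put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{2.2}$$

Step 3: Form $d_{k+1}$ from (1.2) and (2.1), increase $k$ by one and return to Step 1.

For $\delta<\sigma$, (2.2) is the strong Wolfe line search. We also allow $\sigma=0$, which describes exact steps with sufficient decrease.

Let $\varphi_k$ be the angle between $g_k$ and $g_{k+1}$, and put
$$p_k=\frac{d_k}{-g_k^Td_k},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \rho_k=g_{k+1}^Tp_k,\qquad \gamma_k=\frac{1-\cos\varphi_k}{\lambda+(1-\lambda)^+\rho_k^+}.$$
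Then $g_k^Tp_k=-1$, and (2.2) reads
$$f(x_k)-f(x_{k+1})\ge\delta\,\frac{\|x_{k+1}-x_k\|}{\|p_k\|},\qquad|\rho_k|\le\sigma.\tag{2.3}$$

**Lemma 2.1** *All directions of Algorithm 2.1 are descent directions, and*
$$p_{k+1}=\frac1{1-\gamma_k\rho_k}\Big(\gamma_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big).\tag{2.4}$$

*Proof* If $d_k$ is a descent direction, (2.1) gives $d_{k+1}=-g_{k+1}+\gamma_k\|g_{k+1}\|^2p_k$. Hence $-g_{k+1}^Td_{k+1}=(1-\gamma_k\rho_k)\|g_{k+1}\|^2$, where $1-\gamma_k\rho_k\ge1-2\sigma/\lambda>0$ as in [1]. Division gives (2.4). □

## 3 Convergence of Algorithm 2.1 for $\lambda>2+2\sigma$

The Łojasiewicz inequality [3] states that if $f$ is real analytic near $\bar x$, then $|f(x)-f(\bar x)|^\vartheta\le C\|g(x)\|$ near $\bar x$ for some $C$ and $\vartheta\in(0,1)$. The next proof adapts the finite length argument of [4].

**Theorem 3.1** *Suppose that $f$ is real analytic, $\{f\le f(x_1)\}$ is bounded and $\lambda>2+2\sigma$. Then every infinite run of Algorithm 2.1 has finite length and converges to a stationary point.*

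*Proof* Let $f(x_k)\downarrow f_*$ and $e_k=f(x_k)-f_*>0$. Cover the compact set of accumulation points by finitely many Łojasiewicz neighborhoods. This gives $C$ and $\vartheta\in(0,1)$ with $1/\|g_k\|\le Ce_k^{-\vartheta}$ for all $k$. By (2.4),
$$\|p_{k+1}\|\le\frac2{\lambda-2\sigma}\|p_k\|+\frac{\lambda C}{\lambda-2\sigma}e_{k+1}^{-\vartheta}.$$
The first coefficient is less than one and $e_k^{-\vartheta}$ increases, so $\|p_k\|\le C'e_k^{-\vartheta}$. By (2.3),
$$\|x_{k+1}-x_k\|\le\frac{C'}\delta(e_k-e_{k+1})e_k^{-\vartheta}\le\frac{C'}{\delta(1-\vartheta)}\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big).$$
Thus the length is finite. If the limit were not stationary, $1/\|g_k\|$ would be bounded, and by (2.4) so would $\|p_k\|$. Then $1-\sigma\le(g_{k+1}-g_k)^Tp_k\to0$, a contradiction. □

## 4 Algorithm 2.1 near a circle of stationary points

From now on $x=(a,b,y)\in\mathbb R^3$ and $e=(0,0,1)$. Both examples have the following form.

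**Assumption (C)**
$$f=\tfrac12Y^2+\tfrac15Z^5+RZ^8,\qquad Y=A\,(y-EZ^2).\tag{4.1}$$
Here $R$ is a polynomial in $x$, and $A>0$, $E$, $Z$ are polynomials in $(a,b)$. The function $Z$ vanishes on a circle $\Gamma$ of radius one in the plane $y=0$, and along $\Gamma$ its gradient is nonzero and points outwards.

Near $\Gamma$, let $\nu$ be the horizontal outward unit radial vector, $T$ the clockwise unit tangent and $\psi$ the clockwise polar angle. At a point where $z=Z(x)>0$ is small, put
$$N=\|\nabla Z\|,\qquad\eta=Nz^4,\qquad\varepsilon=\sqrt\eta/A\asymp z^2.$$
The iterates will cross the valley $Y=0$ at each step, with gradients of order $\eta$ and steps of order $\varepsilon$.

For a unit vector $u$ with $u^TT>0$, define
$$\omega=(\omega_0,\omega_1,\omega_2)=\Big(\frac{AY}\eta,\ \frac{\nabla Y^Tu}{A\varepsilon},\ \frac{\nabla Z^Tu}{N\varepsilon}\Big).$$
We call $(x,u)$ *tangential* if $\omega$ lies in a fixed bounded set. All estimates below refer to $z\to0$ and are uniform on such sets.

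A *state* is a pair $(x,p)$ with $g(x)^Tp=-1$. With $u=p/\|p\|$, its *side* is $s=\operatorname{sgn}Y$ and its *shape* is
$$\xi=(v,m,h)=\Big(s\omega_0,\ -s\omega_1,\ \frac1{\eta\varepsilon\|p\|}\Big).$$
We only use shapes in a fixed compact subset of $(0,\infty)^3$.

**Lemma 4.1** *Suppose that Assumption (C) holds and $(x,u)$ is tangential.*

(i) *We have $g=\eta(\nu+\omega_0e+o(1))$ and $g^Tu=\eta\varepsilon(\omega_0\omega_1+\omega_2+o(1))$.*

(ii) *For bounded $L$, moving to $x+L\varepsilon u$ changes $Z$ by $O(z^4)$, changes $\psi$ by $(L+o(1))\varepsilon$, and multiplies $\eta$ and $\varepsilon$ by $1+o(1)$. It replaces $\omega$ by $(\omega_0+L\omega_1,\ \omega_1,\ \omega_2+L)+o(1)$.*

(iii) *Let $(x,u)=(x_{k+1},u_k)$, and let $V,K$ range in a compact subset of $(0,\infty)$. Suppose that, with $s=\pm1$,*
$$(\omega_0,\omega_1)=s(V,m)+o(1),\qquad \gamma_k\|p_k\|\eta\varepsilon=\frac{1+o(1)}{K(1+V^2)}.$$
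*Then $(x_{k+1},p_{k+1})$ has side $s$ and shape*
$$\big(V,\ KV-m,\ K(1+V^2)(1-\gamma_k\rho_k)\big)+o(1).$$

*Proof* Since $Y=O(z^4)$, the point $x$ is within $O(z)$ of $\Gamma$. Also $\nabla Y=Ae+O(z)$ and $\nabla Z=N\nu+O(z)$, so $u=T+O(z)$. Part (i) follows from
$$g=Y\nabla Y+Z^4(1+8RZ^3)\nabla Z+Z^8\nabla R.\tag{4.2}$$
Differentiating $Y=Z=0$ twice along $\Gamma$ gives $T^T\nabla^2Y\,T=0$ and $T^T\nabla^2Z\,T=N$ on $\Gamma$. On the segment in (ii) we therefore have
$$u^T\nabla^2Y\,u=O(z),\qquad u^T\nabla^2Z\,u=N+O(z).\tag{4.3}$$
Taylor's formula gives (ii). For (iii), part (i) turns (2.4) into
$$p_{k+1}=\frac{\gamma_k\|p_k\|}{1-\gamma_k\rho_k}\big[u-\varepsilon K(\nu+sVe+o(1))\big].$$
The bracket has norm $1+o(1)$, and its inner product with $\nabla Y$ is $sA\varepsilon(m-KV+o(1))$. □

**Remark 4.1** For a state, (4.2) and $g^Tu=-\eta\varepsilon h$ give $\omega_2=vm-h+o(1)$, so $(x,u)$ is tangential. The state is determined by $(z,\psi,s,\xi)$. Indeed, these data determine $x$, $\|p\|$, $\nabla Y^Tu$ and $g^Tu$. The plane spanned by $\nabla Y$ and $g$ has normal $T+o(1)$, so they also determine the unit vector $u=T+o(1)$.

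We now define the limit of one iteration, $F(\xi,\rho)=(v',m',h')$, by
$$\begin{gathered}L=\frac{(1+\rho)h}{1+m^2},\qquad v'=mL-v,\qquad \gamma=\frac1\lambda\Big(1-\frac{1-vv'}{\sqrt{(1+v^2)(1+v'^2)}}\Big),\\ K=\frac h{\gamma(1+v'^2)},\qquad m'=Kv'-m,\qquad h'=h\Big(\frac1\gamma-\rho\Big).\end{gathered}\tag{4.4}$$
Fix $\rho_*\ge0$ such that $r=1+\rho_*>\lambda/2$, and put
$$v_*=\sqrt{\frac\lambda{2r-\lambda}},\quad h_*=\frac{2(1+v_*^2)}r,\quad\xi_*=(v_*,v_*,h_*),\quad c=\frac{1-v_*^2}{1+v_*^2}=1-\frac\lambda r.$$
Then $F(\xi_*,\rho_*)=\xi_*$, with $L=K=2$ and $\gamma=1/r$. Note that $|c|<1$.

**Lemma 4.2** *Suppose that Assumption (C) holds. Let $(\xi,\rho)$ be near $(\xi_*,\rho_*)$, with $\rho\le0$ if $\lambda<1$. From a state $(x_k,p_k)$ of shape $\xi$, take a step of length $(L+o(1))\varepsilon$, with $L$ as in (4.4). Then $\rho_k=\rho+o(1)$, the side changes, the new shape is $F(\xi,\rho)+o(1)$, and*
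$$f(x_k)-f(x_{k+1})=\Big(\frac{1-\rho}2+o(1)\Big)\frac{\|x_{k+1}-x_k\|}{\|p_k\|}.\tag{4.5}$$

*Proof* By Lemma 4.1(i) and (ii), for bounded $t$,
$$g(x_k+t\varepsilon u_k)^Tp_k=-1+(1+m^2)t/h+o(1).\tag{4.6}$$
This gives $\rho_k$, and integration gives (4.5). At the end of the step, $(\omega_0,\omega_1)=-s(v',m)+o(1)$. Hence $\gamma_k=\gamma+o(1)$, and Lemma 4.1(iii) applies. □

We linearize (4.4) at $(\xi_*,\rho_*)$ in the logarithms of $v,m,h$ and $1+\rho$, and denote their variations by $\hat v,\hat m,\hat h,\hat r$. Then
$$\tfrac12(\hat v+\hat v')=\hat r+c\hat m+\hat h,\qquad \hat\gamma=\tfrac12(1+c)(\hat v+\hat v'),$$
$$\hat m'=2(\hat h+c\hat v'-\hat\gamma)-\hat m,\qquad \hat h'=\hat h-r\hat\gamma-r\hat r.$$
Thus $\hat\xi'=J\hat\xi+w\hat r$, where
$$J=J_0+w\,(0,c,1),\qquad J_0=\begin{pmatrix}-1&0&0\\-2c&-1&2\\0&rc&1+r\end{pmatrix},\qquad w=\begin{pmatrix}2\\2c-2\\-r(2+c)\end{pmatrix}.$$

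**Lemma 4.3** *Suppose that $c\ne0$.*

(i) *The vectors $w,Jw,J^2w$ are linearly independent.*

(ii) *Let $r=1$. If $c<0$, all eigenvalues of $J$ lie inside the unit circle. If $c>0$, one lies inside and two lie outside. No eigenvector has $\hat m=0$.*

*Proof* Column operations replace $J$ by $J_0+I$ in $\det[w,Jw,J^2w]$. Expansion then gives
$$16rc(1+c)\big[(2-r)^2+r(1+c)(6+r-c)\big]\ne0.$$
For $r=1$, the characteristic polynomial of $J$ is
$$\chi(\zeta)=\zeta^3+(2+3c-2c^2)\zeta^2+(1+4c+6c^2)\zeta+c.\tag{4.7}$$
We have $\chi(1)=4(1+c)^2$, $\chi(-1)=-8c^2$ and $\chi(-c)=-2c^2(1+c)^2$. Hence there is a root $\zeta_0\in(-c,0)$ if $c>0$, and a root $\zeta_0\in(-c,1)$ if $c<0$. The quadratic $\chi(\zeta)/(\zeta-\zeta_0)$ is positive at $\pm1$. The product of its roots is $-c/\zeta_0$, which exceeds one in the first case and lies in $(0,1)$ in the second. Both roots are therefore outside the unit circle in the first case and inside in the second.

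If an eigenvector had $\hat m=0$, the second row of $J$ would give $\hat v=\hat h\neq0$. The first row would then give the eigenvalue $1$, which is not a root. □

## 5 Nonconvergence with the exact line search

In this section $\lambda\in(0,2)\setminus\{1\}$ and $\rho_*=0$. Define
$$\begin{gathered}Z=\big(1+2(a-b)+2(a-b)^2\big)\big((a-1)^2+(b+1)^2-1\big),\\ f=\tfrac12\big(y-\ell a^2Z^2\big)^2+\tfrac15Z^5,\qquad \ell=\sqrt{\frac{10\lambda}{2-\lambda}}=\sqrt{10}\,v_*.\end{gathered}\tag{5.1}$$
The first factor of $Z$ is at least $\frac12$, so $f$ is a coercive polynomial of degree 20. It satisfies Assumption (C) for the unit circle $\Gamma$ centered at $(1,-1,0)$. Moreover,
$$f=\tfrac15+\tfrac12y^2+a^2+b^2-2(a-b)^2+O(\|x\|^3),$$
so the origin is a nondegenerate stationary point.

**Lemma 5.1** *Let $(x,u)$ be tangential for (5.1), with $z$ small. Then $t\mapsto f(x+tu)$ has a unique global minimizer on $\mathbb R$. It is $O(z^2)$, depends continuously on $(x,u)$, and is the only stationary point between itself and $0$.*

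*Proof* Along the line, the second factor of $Z$ is a quadratic in $t$. Its constant term is positive and of order $z$, its linear coefficient is $O(z)$, and its leading coefficient is $1+o(1)$. Hence $Z(x+tu)\ge C_1(z+t^2)$ with $C_1>0$.

Suppose that $f(x+tu)\le f(x)=z^5/5+O(z^8)$. Then $Z(x+tu)\le z+O(z^4)$, so $t=O(\sqrt z)$. In that range the second derivative of $Z$ along the line is $N+o(1)$, and its first derivative at $0$ is $O(z^2)$. It follows that $t=O(z^2)$. For $t=O(z^2)$, (4.3) gives, with primes denoting derivatives in $t$,
$$f''=Y'^2+YY''+4Z^3Z'^2+Z^4Z''\ge(N+o(1))z^4>0.$$
All the assertions follow. □

**Theorem 5.1** *Let $\lambda\in(0,2)\setminus\{1\}$ and $0<\delta<\frac12$, and let $f$ be given by (5.1). Apply (1.2) and (2.1), with $\alpha_k$ the global minimizer of $f$ along the search line. There is a starting point for which:*

(i) *every $\alpha_k$ is unique and satisfies (2.2) with $\sigma=0$, and for $k\ge2$ it is also the first local minimizer;*

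(ii) *the set of accumulation points of $\{x_k\}$ is the whole circle $\Gamma$;*

(iii) *$f(x_k)\asymp k^{-5/3}$, and the number of turns around $\Gamma$ in the first $k$ steps is of order $k^{1/3}$.*

*If $1<\lambda<2$, these starting points include a nonempty open set.*

*Proof* *The first step.* Let $\tau>0$ be small. The function $a\mapsto Z(a,\tau a)$ has a local minimum at some $a_0=1+O(\tau)$, with value $z=10\tau+O(\tau^2)$. There $N=10+o(1)$. For parameters $(V,K)$ near $(v_*,2)$, put
$$\bar x=\big(a_0,\ \tau a_0,\ \ell a_0^2z^2-(1+v_*^2)V\eta\big),\qquad u=\bar x/\|\bar x\|,$$
where $\eta$ and $\varepsilon$ are evaluated at $(a_0,\tau a_0)$. Then $\nabla Y^Tu=-(\ell+o(1))z^2$, so $(\bar x,u)$ has
$$\omega=\big(-(1+v_*^2)V,\ -v_*,\ 0\big)+o(1).$$
Since $g$ is invertible near the origin, we can define $x_1=O(z^6)$, continuously in $(V,K)$, by
$$g(x_1)=-\lambda^{-1}K(1+V^2)\eta\varepsilon\,u.$$
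The first search line has direction $u$ and passes through $\bar x+x_1$. This translation changes $\omega$ by $o(1)$. By Lemmas 5.1 and 4.1, the minimizer $x_2$ corresponds to $L=-v_*V+o(1)$, where $(\omega_0,\omega_1)=-(V,v_*)+o(1)$. As $g_2\perp g_1$, we have $\gamma_1=1/\lambda$. Lemma 4.1(iii) gives the shape
$$\xi_2=\big(V,\ KV-v_*,\ K(1+V^2)\big)+o(1).\tag{5.2}$$
This step satisfies (2.3), because $f$ falls by $\frac15+o(1)$ while $\|p_1\|\asymp z^{-6}$.

*The later steps.* While the shapes stay near $\xi_*$, Lemma 5.1, (4.6) and Lemma 4.2 give (i) and
$$\xi_{k+1}=F(\xi_k,0)+o(1).\tag{5.3}$$
Put $z_k=Z(x_k)$. Then $z_{k+1}=z_k+O(z_k^4)>0$, and $z_k^5/5\le f(x_2)$ gives $z_k\le2z$. So the error in (5.3) is small uniformly in $k$. We must choose $(V,K)$ so that the shapes stay near $\xi_*$ forever.

If $1<\lambda<2$, then by Lemma 4.3 the map $F(\cdot,0)$ contracts a small ball around $\xi_*$ in a suitable norm. For small $z$, this ball is invariant under (5.3). For $(V,K)=(v_*,2)$ the shape $\xi_2$ lies in its interior. By continuity the same holds for all nearby starting points.

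If $\lambda<1$, we use a standard topological shooting argument. In logarithmic coordinates centered at $\xi_*$, split a shape into its unstable and stable parts $(\xi^u,\xi^s)\in\mathbb R^2\times\mathbb R$. Choose norms and $\iota>0$ such that
$$\|J\xi^u\|\ge(1+2\iota)\|\xi^u\|,\qquad|J\xi^s|\le(1-2\iota)|\xi^s|.$$
The main term of (5.2) parametrizes the surface $\Sigma=\{H=v_*\}$, where $H(\xi)=hv/(1+v^2)-m$. Since $H(F(\xi,0))=m$, an eigenvector tangent to $\Sigma$ would have $\hat m=0$. Lemma 4.3 excludes this, so $\Sigma$ is locally a graph over the unstable plane. After rescaling the stable norm, $|\xi^s|\le\|\xi^u\|/4$ on this graph.

Take $\varrho$ small and then $z$ small. On the box $\|\xi^u\|,|\xi^s|\le\varrho$, each of the two parts of (5.3) then differs from its linearization by at most $\iota\varrho$. Let $U_2$ be the set of $(V,K)$ whose point of $\Sigma$ has $\|\xi^u\|<2\varrho$, and define
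$$U_{k+1}=\{(V,K)\in U_k:\|\xi_k^u\|<\varrho\}.$$
We claim that the $k$th state is continuous on $\overline U_k$, and that
$$|\xi_k^s|\le\varrho\ \text{ on }\overline U_k,\qquad\|\xi_k^u\|>\varrho\ \text{ on }\partial U_k,\qquad\deg(\xi_k^u,U_k,0)\ne0.$$
This holds for $k=2$ by (5.2). If it holds for $k$, then $\overline U_{k+1}\subset U_k$ and $\|\xi_k^u\|=\varrho$ on $\partial U_{k+1}$. Continuity and the two inequalities for $k+1$ follow. By excision, $J\xi_k^u$ has nonzero degree on $U_{k+1}$. The linear homotopy from $J\xi_k^u$ to $\xi_{k+1}^u$ has no zero on $\partial U_{k+1}$, which proves the claim. The nested compact sets $\overline U_k$ are therefore nonempty, and we take $(V,K)$ in their intersection.

*Winding.* In both cases $f(x_k)\asymp z_k^5$, and (4.5) gives $f(x_k)-f(x_{k+1})\asymp z_k^8$. The increments of $f(x_k)^{-3/5}$ thus lie between two positive constants, so $z_k\asymp k^{-1/3}$. Consequently the iterates approach $\Gamma$, and $\psi$ has positive increments of order $k^{-2/3}$. These tend to zero and have partial sums of order $k^{1/3}$, which proves (ii) and (iii). □

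## 6 Nonconvergence with the strong Wolfe line search

In Theorem 5.1 the gradients still tend to zero. We now let the iterates run around two circles, like a belt around two pulleys. On each straight part they stop once at a point where the gradient has norm close to one.

Assume that
$$0<\delta<\sigma<\tfrac12,\qquad 2\sigma<\lambda<2+2\min\{\sigma,1-2\delta\}.\tag{6.1}$$
The upper bound equals $2+2\sigma$ whenever $\delta\le\frac14$. If $\lambda<2$ and $\lambda\ne1$, take $\rho_*=0$. Otherwise take $0<\rho_*<\min\{\sigma,1-2\delta\}$ with $\lambda<2+2\rho_*$. In all cases $c\ne0$. By (4.5), the steps of Lemma 4.2 satisfy (2.3) when $\rho$ is close to $\rho_*$ and $z$ is small.

To leave a circle at the right place we must control both the shape and the distance travelled. We do this by linearizing along a nonconstant loop, in the spirit of Coron's return method [12]. For $\boldsymbol\rho\in\mathbb R^4$, apply (4.4) four times from $\xi_1=\xi_*$, using the entries of $\boldsymbol\rho$ in turn. Put $\Phi(\boldsymbol\rho)=(\xi_5,\ L_1+\dots+L_4)$.

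**Lemma 6.1** *Arbitrarily close to $(\rho_*,\dots,\rho_*)$ there is a point $\boldsymbol\rho^0$, with negative entries if $\lambda<1$, at which $\Phi$ has invertible derivative and takes a value of the form $(\xi_*,\Lambda)$, $\Lambda>8$.*

*Proof* By Lemma 4.3(i), the equation $\xi_5=\xi_*$ defines a smooth curve through $(\rho_*,\dots,\rho_*)$. If $\lambda<1$, the Cayley–Hamilton theorem shows that the coefficient vector of (4.7) is tangent to this curve. These coefficients are positive for $0<c<1$, so one half of the curve has negative entries.

From (4.4) one checks that $h'-v'm'=h-vm+K-L$. Hence $\sum L_i=\sum K_i$ on the curve. Using $K_i=(m_i+m_{i+1})/v_{i+1}$, $m_i=(v_i+v_{i+1})/L_i$ and periodicity, we get
$$\sum L_i=\sum\frac{(v_i+v_{i+1})^2}{v_iv_{i+1}L_i}\ge\sum\frac4{L_i}\ge\frac{64}{\sum L_i}.$$
So $\sum L_i\ge8$. Equality forces $v_i=v_*$ and $L_i=2$. These give successively $m_i=v_*$, $K_i=2$, $h_i=h_*$ and $\boldsymbol\rho=(\rho_*,\dots,\rho_*)$.

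By the mean value theorem, each half of the curve therefore has points, arbitrarily close to its origin, where $\sum L_i$ has nonzero derivative along the curve. At these points $\Phi'$ is invertible. □

We now define the polynomial. Put $G=1/(2\lambda v_*^2)$, choose $0<\theta\le\frac12$ with $G\theta^3<1$, and set
$$\ell=\frac{4v_*}{1-\theta^2},\qquad\mu=\frac{2\ell(1+\theta^2)}{(1+G\theta^5)^2},\qquad D=\frac{\ell\theta^2}{v_*}\le\frac43.$$
On the line $b=1$, $y=0$, mark the points
$$C_\pm=(\pm2,1,0),\quad M=(0,1,0),\quad X_0=(2-D,1,0),\quad X_1=(2-D/2,1,0).$$
In (4.1) take $E=\ell$ and
$$Z=B\,\big((a-2)^2+b^2-1\big)\big((a+2)^2+b^2-1\big).$$
Let $A$ and $B$ each have the form $c_0+c_1(a+2b)^2+c_2(a-2b)^2$ with positive coefficients. Such a polynomial can take any two positive values at $C_\pm$, so we can arrange that
$$A(C_-)=N(C_-)=1,\qquad A(C_+)^2=\theta^4N(C_+)=1/G.\tag{6.2}$$
Choose $R$ so that the second order Taylor polynomials of $f$ at $M$, $X_0$ and $X_1$ are, respectively,
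$$y+a^2-\mu(b-1)^2,\qquad2-\|x-X_0\|^2,\qquad1-y+\|x-X_1\|^2.\tag{6.3}$$
This is a Hermite interpolation problem, because $Z\ne0$ at these points. Impose the corresponding conditions at their images under the half-turn $(a,b,y)\mapsto(-a,-b,y)$, and average $R$ over the half-turn. Finally add to $R$ a high power of the product of the squared distances to the six points.

Then (6.3) still holds, and $R\ge1$ outside a ball. So $f$ is coercive, is invariant under the half-turn, and satisfies Assumption (C) at both circles.

We call a state an *arrival state for $z$* if its point is $C_++O(z)$, its value of $Z$ is $(\theta+o(1))z$, and its shape is $\xi_*+o(1)$.

**Lemma 6.2** *For small $z>0$ the following statements hold.*

(i) *There is a state $\mathcal S(z)$ at $C_-+O(z)$ with $Z=z$, side $+1$ and shape $\xi_*+o(1)$. It is continuous in $z$, and its polar angle is Lipschitz in $z$. Two steps satisfying (2.3) lead from it, through a point $M+O(z)$, to an arrival state for $z$.*

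(ii) *There is a starting point from which two steps satisfying (2.3) lead to an arrival state for $z$.*

*If $\rho_*=0$, then $\rho_k=o(1)$ in all these steps.*

*Proof* (i) Consider the line through the two points $C_\pm+(0,zb_\pm,z^2y_\pm)$, with unit direction $u$ close to $(1,0,0)$. Let $x^\pm$ and $x^0$ be its points with first coordinates $\pm2+za_\pm$ and $za_0$. We impose seven equations on the unknowns $a_\pm,a_0,b_\pm,y_\pm$:
$$\begin{aligned}&\text{at }x^-:&&Z=z,\qquad Y=v_*\eta/A,\qquad\nabla Z^Tu=(v_*^2-h_*)N\varepsilon;\\&\text{at }x^0:&&f=z^5/10,\qquad g^Tu=0;\\&\text{at }x^+:&&Y=-v_*\eta/A,\qquad\nabla Z^Tu=(\rho_*h_*-v_*^2)N\varepsilon.\end{aligned}$$
Divide the equations for $Y$ and $f$ by $z^2$ and the others by $z$. They then extend smoothly to $z=0$, where they are equivalent to
$$b_-=1,\quad y_\pm=\ell N(C_\pm)^2b_\pm^2,\quad a_0=0,\quad\frac{y_-+y_+}2=\frac{\mu(b_-+b_+)^2}4,$$
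together with two equations expressing $a_\pm$ linearly in $b_-,b_+$. Elimination leaves
$$\tfrac12\ell\big(1+N(C_+)^2b_+^2\big)-\tfrac14\mu(1+b_+)^2=0.$$
This has the root $b_+=G\theta^5=\theta/N(C_+)$. The derivative there is $\ell(\theta^2-b_+)/(b_+(1+b_+))$, which is nonzero. The implicit function theorem gives a solution that is smooth in $z$, with $Z(x^+)=(\theta+o(1))z$.

By (6.2), $\varepsilon\sim z^2$ at both $x^\pm$, while $\eta(x^-)\sim z^4$ and $\eta(x^+)\sim z^4/G$. The vertical component of $u$ is asymptotic to $\ell(\theta^2-1)z^2/4=-v_*z^2$. Hence $\omega_1=-v_*+o(1)$ at both points. By Lemma 4.1(i), the state $\mathcal S(z)=(x^-,p^-)$ with $p^-=-u/(g(x^-)^Tu)$ has shape $\xi_*+o(1)$.

Put $S=v_*/\sqrt{1+v_*^2}$. The first step goes to $x^0$, where $\rho_k=0$ and $g=e+o(1)$. Thus $\cos\varphi_k\to S$. By (2.4), the new vector $p^0$ has direction $u+O(z^6)$ and
$$\|p^0\|\sim\frac{1-S}{\lambda h_*z^6}.\tag{6.4}$$
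The second step has length $\|x^+-x^0\|$. It ends at $x^++O(z^6)$, so $\omega$ differs by $o(1)$ from its value at $(x^+,u)$. In this step $\cos\varphi_k\to-S$ and $g_{k+1}^Tu_k=\eta\varepsilon(\rho_*h_*+o(1))$. Since $(1-S^2)/\lambda^2=G/r$ and $\lambda/r=2S^2$, we obtain
$$\rho_k\to\frac{2S^2}{1+S}\rho_*\in[0,\rho_*],\qquad\gamma_k\to\frac{1+S}\lambda,\qquad\gamma_k\|p^0\|\eta\varepsilon\to\frac1{2(1+v_*^2)}.$$
In particular $1-\gamma_k\rho_k\to1/r$. Lemma 4.1(iii) with $K=2$ gives the shape $\xi_*+o(1)$.

The three function values are asymptotic to $z^5/5$, $z^5/10$ and $\theta^5z^5/5$. Both decreases are of order $z^5$, whereas (2.3) requires only $O(z^6)$.

(ii) Take the line from $X_0$ through $C_++(0,zG\theta^5,z^2y_+)$, with unit direction $u$. Solve the two equations at $x^+$ for $(y_+,a_+)$ as before, but with $Y=+v_*\eta/A$. Then $y_+\to\ell\theta^2=Dv_*$, so $(\omega_0,\omega_1)=(v_*,v_*)+o(1)$ at $x^+$. By (6.3) there is $x_1=X_0+O(z^6)$ with
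$$g(x_1)=-\frac{h_*z^6}{1-S}\,u.$$
Again by (6.3), the first search line contains a point $x_2=X_1+O(z)$ with $g_2^Tu=0$, and $g_2=-e+o(1)$. Since $\gamma_1=1/\lambda$, the vector $p_2$ has direction $u+O(z^6)$ and satisfies (6.4). A step of length $\|x^+-x_2\|$ now behaves like the second step of (i), on the opposite side. The function values tend to $2$, $1$ and $0$, so (2.3) holds. □

**Lemma 6.3** *Let $\epsilon>0$. For all sufficiently small $z$, each arrival state of Lemma 6.2 can be continued, by steps satisfying (2.3) and $|\rho_k-\rho_*|<\epsilon$, exactly to the half-turn image of $\mathcal S(z')$ for some $z'=(\theta+o(1))z$. Along the way, $\|g_k\|=O(z^4)$.*

*Proof* If necessary, take one step of Lemma 4.2 with $\rho=\rho_*$ to reach side $+1$. We then use blocks of four steps, which preserve the side. Each step has length $L\varepsilon$, with $L$ computed from (4.4). The end state of a block is then continuous in its control $\boldsymbol\rho\in\mathbb R^4$.

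Take $\boldsymbol\rho^0$ from Lemma 6.1 and a closed ball $\mathcal B$ around it on which $\Phi$ is a diffeomorphism. Choose them so that, for small $z$, all controls in $\mathcal B$ satisfy the hypotheses of Lemma 4.2 and give steps of the required kind. By Brouwer's theorem there is $\iota\in(0,1)$ such that every continuous map $\mathcal B\to\mathbb R^4$ uniformly within $3\iota$ of $\Phi-(\xi_*,\Lambda)$ has a zero.

Lemmas 4.1(ii) and 4.2 now give the following. If $|\Lambda'-\Lambda|\le2\iota$, then from any state of shape $\xi_*+o(1)$ some block ends with shape exactly $\xi_*$ and advances $\psi$ by exactly $\Lambda'\varepsilon$. Here $\varepsilon$ is evaluated at the start of the block.

Let $\psi^\sharp(t)$ and $\xi^\sharp(t)$ be the angle and shape of the half-turn image of $\mathcal S(t)$. Put $\Delta=(\psi^\sharp(Z)-\psi)/\varepsilon$, whose numerator is initially $\pi+o(1)$. Since $\psi^\sharp$ is Lipschitz, a block changes $\Delta$ into $(\Delta-\Lambda'+o(1))(1+o(1))$.

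Fix an integer $j\ge\Lambda/\iota$. Use blocks with $\Lambda'=\Lambda$ until $\Delta\le(j+1)\Lambda$ for the first time. As long as $Z\asymp z$, each step advances $\psi$ by an amount of order $z^2$ and changes $Z$ by $O(z^4)$. So this stage takes $O(z^{-2})$ steps and changes $Z$ by only $O(z^2)$.

At its end $\Delta\ge j\Lambda-o(1)$, so $\Lambda'=\Delta/j$ is within $\iota$ of $\Lambda$. After $j-1$ blocks with this $\Lambda'$, we have $\Delta=\Lambda'+o(1)$. For the last block, consider
$$\boldsymbol\rho\mapsto\Big(\xi_{\rm end}-\xi^\sharp(Z_{\rm end}),\ \frac{\psi_{\rm end}-\psi^\sharp(Z_{\rm end})}\varepsilon\Big).$$
This continuous map equals $\Phi-(\xi_*,\Lambda')+o(1)$, so it has a zero. By Remark 4.1 the corresponding end state is the required one. The gradient bound follows from Lemma 4.1(i). □

**Theorem 6.1** *Suppose that (6.1) holds. There are a coercive polynomial $f$ on $\mathbb R^3$ and an infinite run of Algorithm 2.1 such that*
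$$\liminf_{k\to\infty}\|g_k\|=0,\qquad\limsup_{k\to\infty}\|g_k\|=1.$$
*If $\lambda<2$ and $\lambda\ne1$, then $f$ can be chosen to depend only on $\lambda$, and the line searches can be made asymptotically exact: $g_{k+1}^Td_k/g_k^Td_k\to0$.*

*Proof* Start with Lemma 6.2(ii) for a small $z$. Then apply Lemma 6.3 and Lemma 6.2(i) alternately, using the symmetry of $f$ under the half-turn. Each passage multiplies $z$ by $\theta+o(1)\le\frac34$, so the construction continues forever and $z\to0$.

Near the circles the gradients tend to zero. The other iterates approach $M$ and its half-turn image, where $\|g\|=1$.

If $\rho_*=0$, the definition of $f$ does not involve $\delta$ or $\sigma$. Since $z\to0$, we may also let the tolerance in Lemma 6.3 tend to zero sufficiently slowly, which gives $\rho_k\to0$. □

## 7 Concluding remarks

Theorems 5.1 and 6.1 cover every parameter choice allowed in [1], including the tested values $\lambda=0.8$, $\delta=0.01$, $\sigma=0.1$. Thus the lower limit in [1, Theorem 3.1] cannot be replaced by a limit, even for polynomials and however small $\sigma$ is. For these Wolfe constants, Theorems 3.1 and 6.1 place the threshold at $\lambda=2.2$.

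These are worst-case statements. For $\lambda<1$ the zigzag in Theorem 5.1 is unstable, and the steps in Theorem 6.1 are specially chosen among those allowed by (2.2). Neither result conflicts with the numerical performance reported in [1]. We have not settled the boundary value $\lambda=2+2\sigma$, or the exact line search at $\lambda=1$.
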